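# A Short Correctness Proof for the Logarithmic-time Updating Algorithm for TD(λ)

Claude

*Autonomous unpublished manuscript*

**Keywords:** temporal-difference learning, eligibility traces, lazy updating, correctness proof, invariant

## Summary

Katayama and Kobayashi gave a tree algorithm that performs one step of tabular TD(λ) in time logarithmic in the number of states. Their main theorem says that, in exact arithmetic, the algorithm reproduces TD(λ) with either replacing or accumulating traces. Its proof goes through four lemmas that express the stored numbers and the traces in terms of last-visit times.

This paper proves the theorem from one invariant. If the procedure that reads a value starts from a variable $x$ instead of $0$, it returns *value* + *trace* × $x$. One substitution in this identity gives the TD(λ) update. The proof covers both kinds of traces, arbitrary real parameters and TD errors, and every tree whose root is not itself a leaf, a condition that the original also needs. It uses no visit times, sums, powers or divisions.

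## 1. Introduction

### 1·1 Background

TD(λ) [Sutton 88] distributes each prediction error over all states in proportion to their eligibility traces. A direct implementation therefore touches the whole value table at every step. Katayama and Kobayashi [Katayama 99] avoid this by placing the states at the leaves of a tree and holding postponed updates at its nodes. A step then changes only the nodes on one route from the root and their children.

Their Theorem 1 states that nothing is lost by this postponement. The algorithm takes a few lines, but the proof takes more than fifty numbered equations, because it determines what every node holds at every time. We show that it is enough to know what a whole route computes.

### 1·2 Outline

**Chapter 2** recalls TD(λ) and the algorithm, and reviews earlier arguments. **Chapter 3** explains the invariant. **Chapter 4** applies the result to control, and **Chapter 5** concludes. The theorem and its complete proof are in **Chapter A**, which depends only on the definitions in **Sec. 2·1**.

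## 2. TD(λ) and Its Lazy Implementation

### 2·1 Definitions

**[1] TD(λ)**

Let $y_1,y_2,\dots$ be the observed states and $v_0$ the initial value table. TD(λ) sets $V_0=v_0$ and, for $t\ge1$,

$$V_t(y)=V_{t-1}(y)+\alpha D_t(y)\delta_t. \tag{1}$$

The traces are given by $D_1(y)=0$ and

$$D_{t+1}(y)=\begin{cases}\lambda D_t(y), & \text{if } y\ne y_t;\\ 1, & \text{if } y=y_t \text{ (replacing version)};\\ \lambda D_t(y)+1, & \text{if } y=y_t \text{ (accumulating version)}.\end{cases} \tag{2}$$

Replacing traces are due to [Singh 96]. As in [Katayama 99], $\lambda$ denotes the whole decay factor, often written $\gamma\lambda$.

For $t\ge2$ the TD error is $\delta_t=r_t+\gamma V_{t-1}(y_t)-V_{t-1}(y_{t-1})$, where $r_t$ is the reward and $\gamma$ the discount factor. The choice of $\delta_1$ is immaterial. The theorem holds for every real sequence $\delta_t$, however it is produced.

**[2] The algorithm of [Katayama 99]**

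Identify the states with the leaves of a rooted tree, finite or infinite, whose root $\top$ is not a leaf. Write $h(N)$ for the parent of a node $N$. The *route* to a leaf is the finite path from $\top$ to that leaf. A node $N$ is *visited* at time $t$, written $S_t(N)$, if it lies on the route to $y_t$.

Every node holds a pair $(d,s)$, and every leaf holds a further pair $(z,p)$. Fig. 1 gives the algorithm.

> **Initialization.** Put $(d,s)=(0,0)$ at every node and $(z,p)=(1,v_0(L))$ at every leaf $L$.
>
> **Step $t$.**
> 1. Put $(d,s)=(\lambda,\alpha\delta_t)$ at the root.
> 2. Take the visited non-leaf nodes $N$ from top to bottom. Replace the pair $(d,s)$ of each child $n$ of $N$ by $\big(d(N)d(n),\ s(N)d(n)+s(n)\big)$, and then put $(1,0)$ at $N$.
> 3. At the leaf $y_t$, set $p\leftarrow p+zs$. In the accumulating version only, set $z\leftarrow dz+1$. Then set $(d,s)\leftarrow(1,0)$.
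>
> **Reading a leaf $L$.** Start with $x=0$. For each node $N\ne\top$ on the route to $L$, from top to bottom, set $x\leftarrow d(N)x+s(N)$. Return $p(L)+z(L)x$.

**Fig. 1** The algorithm of Katayama and Kobayashi (their Fig. 5). In the replacing version $z$ stays equal to $1$.

For a finite state set $Y$ on a balanced binary tree, a step or a reading takes $O(\log|Y|)$ arithmetic operations. What needs proof is that the resulting values obey (1).

### 2·2 Conventional approaches

**[1] Closed forms**

The only written proof of the theorem that we know is that of [Katayama 99]. It introduces the time of the last visit to each node, with the value $-\infty$ for nodes never visited. Two lemmas express $d$ as a power of $\lambda$ and $s$ as a discounted sum of TD errors. Each needs an induction on time with an induction on depth inside it. Two more inductions give closed forms for the traces, and a final calculation matches the formulas.

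A later paper [Katayama 00] treats TD learning with Haar basis functions. We have not been able to consult its text.

**[2] Lazy propagation**

The tree in Fig. 1 is an instance of what is now called a segment tree with lazy propagation [Laaksonen 18]. Affine maps are a standard choice of pending operation in such trees [ACL-hs].

This suggests a second proof. One makes the pairs $(d,s)$ into a monoid, checks that it acts on trace–value pairs, and shows that each push from a node to its children preserves the products along routes. One must then still relate the operations at the root and at the leaf to (1) and (2).

Our identity (A.8) expresses the fact underlying lazy propagation, and we claim no novelty for that fact. We obtain it directly by comparing two runs of the reading loop, without setting up a monoid or an action.

**[3] Related ideas**

[Wiering 98] also postpones trace updates until they are needed, in a different algorithm based on global running quantities. Composition of affine maps is the usual tool for first-order linear recurrences [Blelloch 90], and [Zehnder 26] uses it to compute returns and traces by parallel scans. Strengthening an induction by replacing the initial value of an accumulator with a variable is a familiar device in proofs about programs.

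## 3. Proposed Approach: reading the tree with a variable

### 3·1 The invariant

We want a reading after step $t$ to return $V_t(L)$. This statement is too weak for an induction, since it says nothing about the trace. We therefore start the reading loop from an arbitrary $x$, call the result of the loop $R_t(x)$, and prove

$$p_t(L)+z_t(L)R_t(x)=V_t(L)+D_{t+1}(L)\,x. \tag{3}$$

The value is the intercept of this function, and the trace is its slope.

### 3·2 The idea behind it

The variable $x$ stands for the errors still to come. If $L$ is not visited again in a finite run, its final value is the right side of (3) at $x=\alpha(\delta_{t+1}+\lambda\delta_{t+2}+\cdots)$. Seen from one step earlier, the errors still to come are $\lambda x+\alpha\delta_t$.

Accordingly, a step acts on both sides of (3) by the substitution $x\mapsto\lambda x+\alpha\delta_t$. On the right, it adds $\alpha D_t\delta_t$ to the value and multiplies the trace by $\lambda$. On the left, it is the effect of the pair $(\lambda,\alpha\delta_t)$ put at the root. The visited leaf is the only exception. Its route is cleared, and its new trace and value are stored in $(z,p)$.

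## 4. Application to Sarsa(λ) and Q(λ)

Since the errors $\delta_t$ are arbitrary, the theorem applies to Sarsa(λ) with the traces (2) on state–action pairs. One takes these pairs as the leaves, as in [Katayama 99].

The proof also never compares the parameters of different steps. It remains valid word for word if step $t$ uses $\alpha_t$ and $\lambda_t$ in (1), (2) and Fig. 1. In particular $\lambda_t=0$ is allowed, which covers the cutting of traces after a non-greedy action in Watkins's Q(λ) [Sutton 98].

## 5. Discussion and Conclusion

### 5·1 Discussion

The contents of a single node depend on when it and its parent were last visited. The function computed by a whole route and its leaf depends only on the current value and trace. This is why (3) can replace all four lemmas of the original proof.

Nodes never visited need no separate treatment, and the two kinds of traces differ in one line. The correctness of the reading procedure is the case $x=0$. Like the original theorem, the result concerns exact arithmetic and does not bound rounding errors.

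### 5·2 Conclusion

The algorithm and the theorem are due to Katayama and Kobayashi. We have proved their theorem in full from the invariant (3), using one substitution and a distinction between visited and non-visited leaves.

## Appendix

## A. A proof of the correctness of the algorithm in Fig. 1

### A·1 Theorem

A subscript $t$ denotes the contents of the tree after step $t$. The initial values are

$$d_0(N)=s_0(N)=0,\qquad z_0(L)=1,\qquad p_0(L)=V_0(L)=v_0(L). \tag{A.1}$$

For $t\ge1$ the updating rules are

$$(\tilde d_t,\tilde s_t)(N)=\begin{cases}(\lambda,\ \alpha\delta_t), & \text{if } N=\top;\\ \big(\tilde d_t(h(N))\,d_{t-1}(N),\ \ \tilde s_t(h(N))\,d_{t-1}(N)+s_{t-1}(N)\big), & \text{otherwise,}\end{cases} \tag{A.2}$$

$$(d_t,s_t)(N)=\begin{cases}(1,0), & \text{if } S_t(N);\\ (\tilde d_t,\tilde s_t)(N), & \text{if } S_t(h(N)) \text{ and not } S_t(N);\\ (d_{t-1},s_{t-1})(N), & \text{otherwise,}\end{cases} \tag{A.3}$$

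$$V_t(L)=p_{t-1}(L)+z_{t-1}(L)\,\tilde s_t(L), \tag{A.4}$$

$$(z_t,p_t)(L)=\begin{cases}(z_{t-1},p_{t-1})(L), & \text{unless } S_t(L);\\ \big(1,\ V_t(L)\big), & \text{if } S_t(L) \text{ (replacing)};\\ \big(\tilde d_t(L)z_{t-1}(L)+1,\ V_t(L)\big), & \text{if } S_t(L) \text{ (accumulating)}.\end{cases} \tag{A.5}$$

These rules transcribe Fig. 1. The root and the children of visited nodes receive the pairs (A.2), the visited nodes are then reset to $(1,0)$, and no other node is touched. They are equations (A.1)–(A.13) of [Katayama 99], with the two versions written together.\*¹ In this chapter $V_t$ is defined by (A.1) and (A.4).

**[Theorem 1]** (Katayama and Kobayashi) *Take any rooted tree whose root is not a leaf, any sequence of leaves $y_1,y_2,\dots$, and any real numbers $\alpha$, $\lambda$, $\delta_t$ and $v_0(L)$. In either version, with $D$ the corresponding trace (2), the rules (A.1)–(A.5) imply*

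$$V_t(L)=V_{t-1}(L)+\alpha D_t(L)\delta_t \tag{A.6}$$

*for every leaf $L$ and every $t\ge1$. Moreover, reading $L$ after step $t$ returns $V_t(L)$.*

We first find how a step changes the reading loop, and then prove the invariant by induction.

### A·2 The proof of the theorem

≪**Proof**≫ Fix a leaf $L$, and omit it from $p$, $z$, $V$ and $D$. Let $R_t(x)$ be the result of passing $x$ through the maps $u\mapsto d_t(N)u+s_t(N)$ for the nodes $N\neq\top$ on the route to $L$, from top to bottom.

**(1) The reading loop.** Let $t\ge1$. By (A.2), in the computation of $R_{t-1}(\lambda x+\alpha\delta_t)$ the running value after each node $N$ is $\tilde d_t(N)x+\tilde s_t(N)$. In particular,

$$R_{t-1}(\lambda x+\alpha\delta_t)=\tilde d_t(L)x+\tilde s_t(L). \tag{A.7}$$

Now compute $R_t(x)$ using (A.3). The visited nodes leave $x$ unchanged. The first non-visited node $N$, if there is one, turns it into $\tilde d_t(N)x+\tilde s_t(N)$, the same running value as above. The nodes below $N$ hold the same pairs as at time $t-1$. Hence

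$$R_t(x)=\begin{cases}x, & \text{if } S_t(L);\\ R_{t-1}(\lambda x+\alpha\delta_t), & \text{otherwise.}\end{cases} \tag{A.8}$$

**(2) The invariant.** We show by induction on $t\ge0$ that

$$p_t+z_tR_t(x)=V_t+D_{t+1}x\qquad\text{for all real }x. \tag{A.9}$$

For $t=0$ both sides equal $v_0(L)$, since $R_0(x)=0$ and $D_1=0$.

Let $t\ge1$, assume (A.9) for $t-1$, and substitute $\lambda x+\alpha\delta_t$ for $x$:

$$p_{t-1}+z_{t-1}R_{t-1}(\lambda x+\alpha\delta_t)=(V_{t-1}+\alpha D_t\delta_t)+\lambda D_t\,x. \tag{A.10}$$

By (A.7) and (A.4), the left side is $V_t+z_{t-1}\tilde d_t(L)\,x$. Comparing constant terms gives **(A.6) at time $t$**, and comparing slopes gives $z_{t-1}\tilde d_t(L)=\lambda D_t$. It remains to obtain (A.9) for $t$.

- Suppose $L$ is not visited at time $t$. The left side of (A.10) is $p_t+z_tR_t(x)$ by (A.5) and (A.8). The right side is $V_t+D_{t+1}x$ by (A.6) and (2).
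- Suppose $L$ is visited at time $t$. Then $R_t(x)=x$ and $p_t=V_t$. Also $z_t=D_{t+1}$ by (A.5) and (2): both are $1$ in the replacing version, and both are $\lambda D_t+1$ in the accumulating version.

In each case (A.9) holds for $t$. This completes the induction and proves (A.6) for all $t\ge1$. Finally, reading $L$ after step $t$ returns $p_t+z_tR_t(0)$, which is $V_t$ by (A.9). □

---

\*¹ We read the symbol $\bar s$ in (A.9) and (A.10) of [Katayama 99] as $\tilde s$. Two conventions implicit there are explicit here: $V_0=v_0$, and the root is not a leaf. The second is necessary, because a one-node tree would give $V_1=v_0+\alpha\delta_1$ although $D_1=0$. It excludes no state set, since a single state can be placed below a root.
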